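\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbG}{\mathbb G}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbL}{\mathbb L}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\fS}{\mathfrak S}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfL}{\mathsf L}
\newcommand{\tj}{{t_j}}
\newcommand{\tjm}{{t_{j-1}}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Global jump filters for volatility:\\ a short proof of the limit theorem with convergence of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

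\begin{document}
\maketitle

\noindent{\it Summary.}
Inatsugu and Yoshida proved asymptotic mixed normality and convergence of moments for quasi-maximum likelihood and quasi-Bayesian estimators of volatility that remove jumps by means of order statistics. We give a short, self-contained proof. One uniform estimate bounds the quasi-likelihood ratio by a Gaussian-shaped function, path by path, and this bound replaces the general theory of quasi-likelihood analysis. The same argument gives their large deviation inequalities and their results on fixed thresholds, one-step estimators and localization. The main theorem needs three derivatives in the parameter instead of four. A convention on ties, tacit in the original proof, is made explicit and shown to be indispensable.

\section{Introduction}

Let $Y$ be an $\mathsf m$-dimensional process on a stochastic basis $(\Omega,\cF,(\cF_t)_{t\in[0,T]},P)$, of the form
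\[
Y_t=Y_0+\int_0^tb_s\,ds+\int_0^t\sigma(X_s,\theta^*)\,dw_s+J_t .
\]
The drift $b$ and the $\mathsf d$-dimensional covariate $X$ are c\`adl\`ag and adapted, $w$ is a standard Wiener process for this filtration, and $J$ is the sum of the finitely many jumps of $Y$. The unknown $\theta^*$ lies in a bounded open set $\Theta\subset\bbR^\sfp$. One observes $(X,Y)$ at the times $t_j=jh$, $0\le j\le n$, where $h=T/n$, $T$ is fixed and $n\to\infty$.

In the absence of jumps, mixed normality of the quasi-maximum likelihood estimator (QMLE) is due to Genon-Catalot and Jacod \cite{GJ}. Uchida and Yoshida \cite{UY} added the quasi-Bayesian estimator (QBE) and convergence of moments. They used the quasi-likelihood analysis of Yoshida \cite{Y11}, which extends the method of Ibragimov and Has'minskii \cite{IH}. For diffusions with jumps, Shimizu and Yoshida \cite{SY} and Ogihara and Yoshida \cite{OY} compare each increment with a prescribed threshold. More recently, Eguchi and Masuda \cite{EM} have replaced thresholds by smooth weights.

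The global filter of Inatsugu and Yoshida \cite{IY} discards the increments of highest rank. Their main theorem \cite[Theorem 3.13]{IY} says that, when the discarded proportion tends to zero at a suitable rate, both the QMLE and the QBE satisfy
\begin{equation}\label{main}
E\big[f\big(\sqrt n(\hat\theta_n-\theta^*)\big)\Phi\big]\longrightarrow E\big[f(\Gamma^{-1/2}\zeta)\Phi\big]
\end{equation}
for every continuous $f$ of at most polynomial growth and every $\Phi\in\bigcup_{p>1}L^p(\cF)$. Here $\Gamma$ is the random information matrix, and $\zeta$ is a standard Gaussian vector independent of $\cF$, defined on an extension of the space. Their proofs of this theorem and of its companions for a fixed proportion take twenty lemmas, together with Theorems 2, 5, 6, 8 and Lemma 2 of \cite{Y11}. We know of no other proof. Yoshida \cite{Y21} has since simplified the abstract theory, but still takes the large deviation inequality from \cite{Y11}. The rank arguments of \cite{IY} are used again in \cite{IY2}.

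Our proof starts from a decomposition of the filtered quasi-log likelihood,
\[
\bbH_n=n\bbL+\sqrt n\,R_n ,
\]
in which $\bbL$ is the limit field and the $C^2(\Theta)$ norm of $R_n$ is bounded in every $L^p$. The point is that the remainder has the exact order $\sqrt n$ on the whole of $\Theta$, whereas the uniform approximation in \cite{IY} gives away a factor $n^\ep$. Since $\bbL$ decreases at least quadratically away from $\theta^*$, we get
\begin{equation}\label{idea}
\bbH_n(\theta^*+n^{-1/2}u)-\bbH_n(\theta^*)\le\Lambda_n|u|-|u|^2/\Lambda_n
\end{equation}
for all admissible $u$ at once, with $\Lambda_n$ bounded in every $L^p$. Both normalized errors are then bounded by powers of $\Lambda_n$. The large deviation inequality reduces to Markov's inequality, and the limit of the QBE to dominated convergence. We need neither a division of the parameter space into shells nor weak convergence of random fields. Apart from basic stochastic calculus and the Sobolev inequality assumed in \cite{IY}, the proof of \eqref{main} uses only the stable martingale central limit theorem.

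Several ingredients are borrowed. Comparing a quadratic drift with the modulus of the centered contrast is classical for $M$-estimators \cite[Theorem 3.2.5]{VW}. Nishiyama \cite{N} and Negri and Nishiyama \cite{NN} obtained moments of $M$- and $Z$-estimators without large deviation inequalities. The limit of the QBE is found by Laplace's method. From \cite{IY} we keep the jump-free continuation of $X$ over a sampling interval, the comparison with a filter on the Brownian increments, and the observation that some discarded increment contains no jump. We locate an empirical quantile by binomial counts, as in \cite{B}, and keep track of factors $n^\ep$ in the manner of \cite{EKY}.

The hypotheses are those of \cite{IY}, with less smoothness. One point needs care. The proof in \cite{IY} takes for granted that ties do not inflate the number of increments discarded by the moving filter. We state this as \eqref{ties}. Remark \ref{rem:ties} shows that it is automatic for predictable scaling matrices, and that the theorem can fail without it for general ones.

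Section \ref{sec:fixed} contains the basic estimates and treats a fixed proportion. Section \ref{sec:moving} proves \eqref{main}. It uses Lemmas \ref{lem:basic}, \ref{lem:ideal} and \ref{lem:path}, but not the results on the fixed filter. One-step estimators are the subject of Section \ref{sec:onestep}, and Section \ref{sec:loc} relaxes the non-degeneracy condition.

\section{Global filter with a fixed level}\label{sec:fixed}

\subsection{Model and notation}

The function $\sigma$ is continuous on $\bbR^{\mathsf d}\times\bar\Theta$ and block diagonal, with square blocks of sizes $\mathsf m_1,\dots,\mathsf m_{\mathsf k}$. The processes $Y,b,w,J$ are split accordingly, and each block has its own filter and tuning constants. We suppress the block index: an expression under $\sum_k$ refers to the $k$-th block, and estimates are made one block at a time. Put $S=\sigma\sigma^\star$, where $\star$ is the transpose, and
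\begin{gather*}
\sigma_t=\sigma(X_t,\theta^*),\quad S_t=S(X_t,\theta^*),\quad
A_t(\theta)=S(X_t,\theta)^{-1},\quad \ell_t(\theta)=\log\det S(X_t,\theta),\\
y_j=h^{-1/2}(Y_\tj-Y_\tjm),\quad W_j=h^{-1/2}(w_\tj-w_\tjm),\quad E_{j-1}=E[\,\cdot\,|\cF_\tjm].
\end{gather*}
Square brackets denote contraction, so that $A[x\otimes z]=x^\star Az$. For a function on $\Theta$, let $|f|_{C^m}=\sum_{i\le m}\sup_\Theta|\partial_\theta^if|$.

We write $\xi=\cO(a)$ if $\|\xi\|_p\le C_pa$ for every $p\ge1$, with $C_p$ independent of $n$, $j$, $\theta$ and the time variables. By H\"older's and Minkowski's inequalities, such bounds can be multiplied and summed. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-L})$ for every $L$. The letter $\ep$ stands for an arbitrarily small positive number. We use three rules.
\begin{description}
\item[(R1)] If $\xi_j=\cO(a_n)$, then $\max_{j\le n}|\xi_j|=\cO(a_nn^\ep)$, because $E\max_j|\xi_j|^p\le\sum_jE|\xi_j|^p$. Hence the sum of the $|\xi_j|$ over \emph{any} random set of $\cO(m_n)$ indices is $\cO(m_na_nn^\ep)$.
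\item[(R2)] If $\xi=\cO(a_n)$, then $|\xi|<a_nn^\ep$ w.o.p., by Markov's inequality. If $\xi=\cO(n^C)$ for some $C$ and $\Omega_n$ holds w.o.p., then $\xi1_{\Omega_n^c}=\cO(n^{-L})$ for every $L$, by H\"older's inequality.
\item[(R3)] If $\xi_j=\cO(a_n)$ is $\cF_\tj$-measurable, then $\sum_{j\le n}(\xi_j-E_{j-1}\xi_j)=\cO(n^{1/2}a_n)$, by Burkholder's inequality.
\end{description}

\subsection{The filtered quasi-likelihood function}

For each block, fix $\alpha\in[0,1)$, $C_*>0$ and positive definite random matrices $\bar S_{n,j-1}$, which need not be adapted. The retained indices and the cap are
\[
\cJ_n=\Big\{j:\ \#\big\{i:\ |\bar S_{n,i-1}^{-1/2}y_i|>|\bar S_{n,j-1}^{-1/2}y_j|\big\}\ge\alpha n\Big\},
\qquad K_j=1_{\{|h^{1/2}y_j|<C_*n^{-1/4}\}} .
\]
Thus $|K_jy_j|\le Cn^{1/4}$ always. Define $c(\alpha)\in(0,\infty]$, $p(\alpha)$ and $q(\alpha)$ by
\[
p(\alpha)=1-\alpha=P\big[|W_1|^2\le c(\alpha)\big],\qquad
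q(\alpha)=\mathsf m_k^{-1}E\big[|W_1|^21_{\{|W_1|^2\le c(\alpha)\}}\big].
\]
The $\alpha$-quasi-log likelihood function of \cite{IY} is
\[
\bbH_n(\theta;\alpha)=\sum_k\sum_{j\in\cJ_n}\psi_j(\theta;K_jy_j),\qquad
\psi_j(\theta;z)=-\frac{A_\tjm(\theta)[z^{\otimes2}]}{2q(\alpha)}-\frac{\ell_\tjm(\theta)}{2p(\alpha)} .
\]

A QMLE for a random field $H$ is a measurable maximizer of $H$ on $\bar\Theta$. The QBE for $H$ is $\int_\Theta\theta e^{H}\varpi\,d\theta\big/\int_\Theta e^{H}\varpi\,d\theta$. The prior $\varpi$ is continuous on $\Theta$ with $0<\inf_\Theta\varpi\le\sup_\Theta\varpi<\infty$, and is set to $0$ outside $\Theta$. For $\beta>0$, let $\hat\theta_n^{M,\alpha}$ and $\hat\theta_n^{B,\alpha,\beta}$ be the QMLE and the QBE for the annealed field $n^{2\beta-1}\bbH_n(\cdot\,;\alpha)$. The former does not depend on $\beta$.

\subsection{Assumptions}

As in \cite{IY}, the set $\Theta$ satisfies Sobolev's inequality: for $p>\sfp$,
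\begin{equation}\label{sob}
\sup_\Theta|f|^p\le C_{\Theta,p}\int_\Theta\big(|f|^p+|\partial_\theta f|^p\big)\,d\theta\qquad(f\in C^1(\Theta)).
\end{equation}
Convexity is not assumed. Let $\tilde X$ be $X$ minus the sum of its jumps.
\begin{description}
\item[{[F1]$_\kappa$}]
(i) $X_t=\cO(1)$ and $\tilde X_t-\tilde X_s=\cO(|t-s|^{1/2})$.

(ii) $b_t=\cO(1)$.

(iii) The derivatives $\partial_x^i\partial_\theta^l\sigma$, $i\le2$, $l\le\kappa$, are continuous on $\bbR^{\mathsf d}\times\Theta$ and of polynomial growth in $x$, uniformly in $\theta$. For each $t$ and $\theta\in\Theta$, the matrix $S(X_t,\theta)$ is a.s.\ invertible, and $A_t(\theta)=\cO(1)$.

(iv) The numbers of jumps of $X$ and $Y$ on $[0,T]$ are $\cO(1)$.
\end{description}
Let $D_n$ be the set of $j$ such that $X$ or the given block of $Y$ jumps in $(\tjm,\tj]$. For given positive integers $\kappa_n=O(n^{1/2})$, let $\sfL_n$ be the set of $j$ for which such a jump occurs in $\bigcup_{|i-j|\le\kappa_n}[t_{i-1},t_i]$. Then $D_n\subset\sfL_n$, $\#D_n=\cO(1)$ and $\#\sfL_n=\cO(n^{1/2})$.
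\begin{description}
\item[{[F2]}] $\bar S_{n,j-1}^{-1}=\cO(1)$. There are $\gamma_0\in(0,1/2]$ and, for each block, a constant $\bar c>0$ such that $(S_\tjm-\bar c\,\bar S_{n,j-1})1_{\{j\notin\sfL_n\}}=\cO(n^{-\gamma_0})$.
\end{description}
The limit field and its index of identifiability are
\[
\bbL(\theta)=-\frac1{2T}\sum_k\int_0^T\big\{A_t(\theta)[S_t]+\ell_t(\theta)\big\}\,dt,\qquad
\chi_0=\inf_{\theta\ne\theta^*}\frac{\bbL(\theta^*)-\bbL(\theta)}{|\theta-\theta^*|^2}.
\]
\begin{description}
\item[{[F3]}] $\sup_{r>0}r^LP[\chi_0<r^{-1}]<\infty$ for every $L>0$. Equivalently, $\chi_0>0$ a.s.\ and $\chi_0^{-1}=\cO(1)$.
\end{description}
The information matrix is $\Gamma=\Gamma_T$, where
\[
\Gamma_t[u^{\otimes2}]=\frac1{2T}\sum_k\int_0^t\Tr\Big\{\big(S_s^{-1}\partial_\theta S(X_s,\theta^*)[u]\big)^2\Big\}\,ds .
\]

\subsection{Approximation and filtering lemmas}

For $t\in[\tjm,\tj]$ let $\sigma^j_t=\sigma(X_\tjm+\tilde X_t-\tilde X_\tjm,\theta^*)$, and put
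\[
\rho_j=h^{-1/2}\int_\tjm^\tj b_t\,dt+h^{-1/2}\int_\tjm^\tj(\sigma^j_t-\sigma_\tjm)\,dw_t,\qquad
Z_j=\sigma_\tjm W_j+\rho_j .
\]

\begin{lemma}\label{lem:basic}
Assume $[F1]_\kappa$ with $\kappa\ge3$.
\begin{enumerate}
\item[(a)] $|A_t|_{C^\kappa}$, $|\ell_t|_{C^\kappa}$ and $|\bbL|_{C^\kappa}$ are $\cO(1)$, and these fields are a.s.\ continuous on $\bar\Theta$.
\item[(b)] $\rho_j=\cO(n^{-1/2})$ and $Z_j=\cO(1)$. Almost surely $y_j=Z_j$ for all $j\notin D_n$, and w.o.p.\ $K_j=1$ for all these $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $\theta$ we have $1/\det S(X_t,\theta)=\det A_t(\theta)=\cO(1)$. Apply \eqref{sob} to $1/(\eta+\det S(X_t,\cdot))$, take expectations, and let $\eta\downarrow0$. This gives $\sup_\Theta1/\det S(X_t,\cdot)=\cO(1)$. The claims for $A_t$ and $\ell_t$ follow from Cramer's rule and polynomial growth. Those for $\bbL$ follow by integration in $t$.

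(b) The mean value theorem gives $\sigma^j_t-\sigma_\tjm=\cO(n^{-1/2})$, so the Burkholder--Davis--Gundy inequality gives the bounds. On $\{j\notin D_n\}$ we have $\sigma^j_t=\sigma_t$ throughout the interval, and hence $y_j=Z_j$ by locality of the It\^o integral. Finally, $\max_j|Z_j|<n^{1/8}$ w.o.p.\ by (R1) and (R2).
\end{proof}

By (a) we may differentiate $\bbL$ under the integral sign. Together with the definition of $\chi_0$, this yields
\begin{equation}\label{L}
\partial_\theta\bbL(\theta^*)=0,\qquad-\partial_\theta^2\bbL(\theta^*)=\Gamma\ge2\chi_0I .
\end{equation}
Both filters will be compared with the field
\[
\bbG_n(\theta;\alpha)=\sum_k\sum_{j\in\cJ_n^\circ}\psi_j(\theta;\sigma_\tjm W_j),\qquad
\cJ_n^\circ=\{j:\ |W_j|^2\le c(\alpha)\}.
\]

\begin{lemma}\label{lem:ideal}
Under $[F1]_3$, $\;|\bbG_n(\cdot\,;\alpha)-n\bbL|_{C^2}=\cO(n^{1/2})$.
\end{lemma}

\begin{proof}
Call a process $\phi$ \emph{regular} if $\phi_t=\cO(1)$ and $(\phi_t-\phi_\tjm)1_{\{j\notin D_n\}}=\cO(n^{-1/2})$ for $t\in[\tjm,\tj]$. For such a process,
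\begin{equation}\label{riemann}
\sum_{j=1}^nh^{-1}\int_\tjm^\tj|\phi_t-\phi_\tjm|\,dt=\cO(n^{1/2}),
\end{equation}
since the indices in $D_n$ contribute $\cO(n^\ep)$ by (R1). The entries of $\partial_\theta^i\sigma(X_t,\theta)$, $i\le3$, are regular by the mean value theorem. Sums and products of regular processes are regular. So are $1/\phi$ and $\log\phi$ if $\phi>0$ is regular and $1/\phi_t=\cO(1)$, again by the mean value theorem, and this applies to $\det S(X_t,\theta)$. Therefore $\phi_t=\partial_\theta^i\{A_t(\theta)[S_t]+\ell_t(\theta)\}$ is regular for $i\le3$, uniformly in $\theta$.

By rotational invariance, $E[W_j^{\otimes2}1_{\{j\in\cJ_n^\circ\}}]=q(\alpha)I$. Thus $1_{\{j\in\cJ_n^\circ\}}\partial_\theta^i\psi_j(\theta;\sigma_\tjm W_j)$ has conditional mean $-\frac12\phi_\tjm$ given $\cF_\tjm$. It is also $\cF_\tj$-measurable and $\cO(1)$. By (R3) and \eqref{riemann},
\[
\partial_\theta^i\{\bbG_n(\theta;\alpha)-n\bbL(\theta)\}=\cO(n^{1/2})\qquad(i\le3).
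\]
Apply \eqref{sob} to the derivatives of order at most two and take expectations.
\end{proof}

The next lemma is all we need to know about the ranks in $\cJ_n$. The symbol $\ominus$ denotes symmetric difference.

\begin{lemma}\label{lem:filter}
Under $[F1]_3$ and $[F2]$, $\;\#(\cJ_n\ominus\cJ_n^\circ)=\cO(n^{1-\gamma})$ for every $\gamma\in(0,\gamma_0)$.
\end{lemma}

\begin{proof}
The two sets coincide if $\alpha=0$, so let $\alpha>0$, $c=c(\alpha)$ and $\eta=n^{-\gamma}$. Put $v_j=(\bar c\,\bar S_{n,j-1})^{-1}[y_j^{\otimes2}]$. Then $j\in\cJ_n$ exactly when $v_i>v_j$ for at least $\alpha n$ indices $i$. We have $|W_j|^2=S_\tjm^{-1}[(\sigma_\tjm W_j)^{\otimes2}]$. So $[F2]$, Lemma \ref{lem:basic}(b) and the identity $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$ give $(v_j-|W_j|^2)1_{\{j\notin\sfL_n\}}=\cO(n^{-\gamma_0})$.

The count $\nu(m)=\#\{j:|W_j|^2>c+m\eta\}$ is binomial. If $a>0$ is the density of $|W_1|^2$ at $c$, then for fixed $m$
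\[
\nu(m)=\alpha n-(ma+o(1))\,n^{1-\gamma}+\cO(n^{1/2}).
\]
Since $\gamma<\gamma_0\le1/2$, rule (R2) shows that w.o.p.
\[
\max_{j\notin\sfL_n}\big|v_j-|W_j|^2\big|<\eta
\qquad\text{and}\qquad
\nu(1)+\#\sfL_n<\alpha n\le\nu(-1)-\#\sfL_n .
\]
On this event let $j\notin\sfL_n$. If $|W_j|^2\le c-3\eta$, then $v_i>v_j$ for every $i\notin\sfL_n$ with $|W_i|^2>c-\eta$, so $j\in\cJ_n$. If $|W_j|^2>c+3\eta$, then $v_i>v_j$ forces $i\in\sfL_n$ or $|W_i|^2>c+\eta$, so $j\notin\cJ_n$. Hence the symmetric difference has at most $\#\sfL_n+\nu(-3)-\nu(3)=\cO(n^{1-\gamma})$ elements. The exceptional event is covered by (R2).
\end{proof}

\subsection{Large deviation inequality and rates of convergence}

To a field $H$ and a scale $\lambda\ge1$ we attach the ratio
\begin{equation}\label{Z}
\bbZ(u)=\exp\{H(\theta^*+u/\lambda)-H(\theta^*)\}\quad\text{if }\theta^*+u/\lambda\in\bar\Theta,\qquad\bbZ(u)=0\quad\text{otherwise}.
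\end{equation}
Let $\bbZ_n^\beta(u;\alpha)$ be this ratio for $H=n^{2\beta-1}\bbH_n(\cdot\,;\alpha)$ and $\lambda=n^\beta$. The following statement contains Theorem 2.13 and Propositions 2.14 and 2.15 of \cite{IY}.

\begin{theorem}\label{thm:fixed}
Assume $[F1]_3$, $[F2]$ and $[F3]$, and let $\beta\in(0,\gamma_0)$. For $c_0\in(1,2)$ and $L>0$ there is a constant $C$ such that
\[
P\Big[\sup_{|u|\ge r}\bbZ_n^\beta(u;\alpha)\ge e^{-r^{c_0}}\Big]\le Cr^{-L}\qquad(r>0,\ n\ge1).
\]
Moreover, $\hat\theta_n^{M,\alpha}-\theta^*$ and $\hat\theta_n^{B,\alpha,\beta}-\theta^*$ are $\cO(n^{-\beta})$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:fixed}}

Fix $r_0\in(0,1]$ such that $\Theta$ contains the closed ball of radius $r_0$ about $\theta^*$. The next lemma is the precise form of \eqref{idea}. It concerns a single sample path on which $\chi_0>0$.

\begin{lemma}\label{lem:path}
Let $\lambda\ge1$ and $H=\lambda^2\bbL+\lambda R$, where $R\in C(\bar\Theta)\cap C^2(\Theta)$ and
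\[
\Lambda:=1+\chi_0^{-1}+|\bbL|_{C^3}+2r_0^{-1}|R|_{C^2}<\infty .
\]
Then the ratio \eqref{Z} satisfies
\begin{equation}\label{envelope}
\bbZ(u)\le\exp\big(\Lambda|u|-|u|^2/\Lambda\big)\qquad(u\in\bbR^\sfp).
\end{equation}
The QMLE and the QBE for $H$ satisfy $\lambda|\hat\theta^M-\theta^*|\le\Lambda^2$ and $\lambda|\hat\theta^B-\theta^*|\le C\Lambda^{2\sfp}$, where $C$ depends only on $\sfp$, $r_0$ and $\varpi$. Finally,
\begin{equation}\label{tail}
\sup_{|u|\ge r}\bbZ(u)\ge e^{-r^{c_0}}\quad\text{implies}\quad2\Lambda^2>r\ \text{ or }\ 2\Lambda\ge r^{2-c_0}.
\end{equation}
\end{lemma}

\begin{proof}
We have $|R(\theta)-R(\theta^*)|\le\Lambda|\theta-\theta^*|$ on $\bar\Theta$. Indeed, for $|\theta-\theta^*|\le r_0$ this is the mean value theorem, and otherwise it follows from the bound $2\sup|R|$. Also $\bbL(\theta)-\bbL(\theta^*)\le-|\theta-\theta^*|^2/\Lambda$. These two inequalities give \eqref{envelope}.

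At a maximizer $\bbZ\ge1$, and so $|u|\le\Lambda^2$ there. For $|u|\ge2\Lambda^2$, \eqref{envelope} gives $\bbZ(u)\le e^{-|u|^2/(2\Lambda)}$, which proves \eqref{tail}. For $|u|\le r_0/\Lambda$, Taylor's formula and \eqref{L} give $\log\bbZ(u)\ge-\Lambda|u|-\Lambda|u|^2\ge-2$. Hence $\int\bbZ(u)\varpi(\theta^*+u/\lambda)\,du\ge C^{-1}\Lambda^{-\sfp}$. Splitting the posterior mean of $|u|$ at $2\Lambda^2$, we obtain
\[
\lambda|\hat\theta^B-\theta^*|\le2\Lambda^2+C\Lambda^{\sfp}\int_{\bbR^\sfp}|u|e^{-|u|^2/(2\Lambda)}\,du\le C'\Lambda^{2\sfp}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Choose $\gamma\in(\beta,\gamma_0)$. We pass from $\bbH_n(\cdot\,;\alpha)$ to $\bbG_n(\cdot\,;\alpha)$ in two steps, measuring the errors in $C^2$ with Lemma \ref{lem:basic}.

First replace $K_jy_j$ by $\sigma_\tjm W_j$. For $j\notin D_n$ we may take $K_jy_j=Z_j$, by (R2). Each such term then changes by $\cO(n^{-1/2})$, for a total of $\cO(n^{1/2})$. The indices in $D_n$ contribute $\cO(n^{1/2+\ep})$, by the cap and (R1). Next replace $\cJ_n$ by $\cJ_n^\circ$. This costs $\cO(n^{1-\gamma+\ep})$, by Lemma \ref{lem:filter} and (R1). With Lemma \ref{lem:ideal} we conclude that
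\begin{equation}\label{keyfixed}
|\bbH_n(\cdot\,;\alpha)-n\bbL|_{C^2}=\cO(n^{1-\beta}).
\end{equation}
So Lemma \ref{lem:path} applies with $\lambda=n^\beta$ and $R=n^{\beta-1}(\bbH_n(\cdot\,;\alpha)-n\bbL)$, and $\Lambda=\cO(1)$ by $[F3]$. This bounds the estimators. The probability bound follows from \eqref{tail} and Markov's inequality.
\end{proof}

\section{Global filter with a moving level}\label{sec:moving}

\subsection{The quasi-likelihood function}

For each block, fix $B>0$ and $\delta_1\in(0,1/2)$. Let $s_n=n-B\lfloor n^{\delta_1}\rfloor$, rounded into $\{1,\dots,n\}$ if necessary. Given positive definite random matrices $\fS_{n,j-1}$, put $V_j=|\fS_{n,j-1}^{-1/2}y_j|$, with order statistics $V_{(1)}\le\dots\le V_{(n)}$. Given numbers $p_n,q_n>0$, let $\tilde\psi_j$ be $\psi_j$ with $(p_n,q_n)$ in place of $(p(\alpha),q(\alpha))$. Define
\[
\bbH_n(\theta)=\sum_k\sum_{j\in\cK_n}\tilde\psi_j(\theta;K_jy_j),\qquad\cK_n=\{j:\ V_j<V_{(s_n)}\}.
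\]
Let $\hat\theta_n^M$ and $\hat\theta_n^B$ be the QMLE and the QBE for $\bbH_n$.
\begin{description}
\item[{[F2$'$]}] $\fS_{n,j-1}$ and $\fS_{n,j-1}^{-1}$ are $\cO(1)$, and $|p_n-1|+|q_n-1|=o(n^{-1/2})$.
\end{description}

At least $n-s_n+1$ increments are discarded, with equality when there are no ties. The relation $\#\cK_n^c\sim Bn^{\delta_1}$ is taken as given in \cite[proof of Lemma 3.5]{IY}. Whenever $\bbH_n(\theta)$ is used, we adopt the weaker convention that
\begin{equation}\label{ties}
\#\cK_n^c=\cO(n^\delta)\quad\text{for some }\delta\in(0,1/2).
\end{equation}
The following remark explains its status and is not used in the proofs.

\begin{remark}\label{rem:ties}
(i) If ties are broken by any rule, so that exactly $n-s_n+1$ increments are discarded, then \eqref{ties} is trivial and the proofs below apply unchanged.

(ii) Some convention is necessary. Take $Y=w$ in dimension one, $\sigma(x,\theta)=\theta$, $\Theta=(1/4,2)$, $\theta^*=1$, $p_n=q_n=1$ and $\fS_{n,j-1}=1\vee W_j^2$. Then $[F2']$ holds and $V_j=|W_j|\wedge1$. With probability tending to one, $\cK_n=\{j:|W_j|<1\}$. So $(\hat\theta_n^M)^2$ tends in probability to $E[W_1^2\mid|W_1|<1]<1$.

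(iii) Under $[F1]_3$, \eqref{ties} is automatic if each $\fS_{n,j-1}$ is $\cF_\tjm$-measurable, for instance the identity. To see this, we freeze the coefficient near the endpoint, as in \cite{FP}. Fix $n$ and $i<j$, let $s\uparrow\tj$, and put $G_s=(\tj-s)^{-1/2}(w_\tj-w_s)$. The process $(\sigma_t)$ has left limits and $\sigma_s^{-1}=\cO(1)$. Hence, on the event that $Y$ does not jump at $\tj$,
\[
Y_\tj-Y_s=(\tj-s)^{1/2}\sigma_s\big(G_s+o_P(1)\big).
\]
On that event, $V_j=V_i$ places $G_s$ within $o_P(1)$ of the boundary of an $\cF_s$-measurable ellipsoid. The standard Gaussian measure of the $\eta$-neighborhood of the boundary of a convex set is at most $C\eta$, where $C$ depends only on the dimension \cite[Section 3]{BR}. As $G_s$ is independent of $\cF_s$, it follows that a.s.\ $V_j=V_i$ only if $Y$ jumps at $\tj$. Thus $\#\cK_n^c\le n-s_n+1+\#D_n$.
\end{remark}

\subsection{Large deviation inequality}

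Let $\bbZ_n$ be the ratio \eqref{Z} for $H=\bbH_n$ and $\lambda=\sqrt n$. The next result contains Theorem 3.3 and Proposition 3.4 of \cite{IY}.

\begin{theorem}\label{thm:moving}
Assume $[F1]_3$, $[F2']$ and $[F3]$. For $c_0\in(1,2)$ and $L>0$ there is a constant $C$ such that
\[
P\Big[\sup_{|u|\ge r}\bbZ_n(u)\ge e^{-r^{c_0}}\Big]\le Cr^{-L}\qquad(r>0,\ n\ge1).
\]
Moreover, $\hat\theta_n^M-\theta^*$ and $\hat\theta_n^B-\theta^*$ are $\cO(n^{-1/2})$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:moving}}

\begin{lemma}\label{lem:expansion}
Assume $[F1]_\kappa$ with $\kappa\ge3$, and $[F2']$. Then
\begin{equation}\label{expansion}
\bbH_n(\theta)=\bbG_n(\theta;0)-\sum_k\sum_{j=1}^nA_\tjm(\theta)[\sigma_\tjm W_j\otimes\rho_j]+e_n(\theta),
\end{equation}
where $n^{-1/2}|e_n|_{C^\kappa}\to0$ in every $L^p$.
\end{lemma}

\begin{proof}
With overwhelming probability $\#D_n<n-s_n+1$, so some discarded index $i$ lies outside $D_n$. Every $j\in\cK_n$ then has $V_j\le V_i=|\fS_{n,i-1}^{-1/2}Z_i|$. Consequently, w.o.p.,
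\[
\max_{j\in\cK_n}|y_j|\le\max_{j\le n}|\fS_{n,j-1}^{1/2}|\,\max_{i\le n}|\fS_{n,i-1}^{-1/2}Z_i| ,
\]
and the right-hand side is $\cO(n^\ep)$ by (R1). Now compare
\[
\sum_{j\in\cK_n}\tilde\psi_j(\cdot\,;K_jy_j)\qquad\text{with}\qquad\sum_{j=1}^n\tilde\psi_j(\cdot\,;Z_j).
\]
By Lemma \ref{lem:basic} and the last bound, w.o.p.\ the terms agree outside $D_n\cup\cK_n^c$, and all terms of both sums are bounded in $C^\kappa$ by one variable of order $\cO(n^\ep)$. By \eqref{ties}, the sums differ by $\cO(n^{\delta+\ep})$. The exceptional event is covered by the cap and (R2).

In the second sum, replacing $p_n$ and $q_n$ by $1$ costs $o(n^{-1/2})\cO(n)$. It remains to expand $Z_j^{\otimes2}$ and to note that the terms in $\rho_j^{\otimes2}$ add up to $\cO(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moving}]
Each term of the double sum in \eqref{expansion} is $\cO(n^{-1/2})$ in $C^2$. So Lemma \ref{lem:ideal} gives
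\begin{equation}\label{key}
|R_n|_{C^2}=\cO(1),\qquad\text{where }R_n=n^{-1/2}(\bbH_n-n\bbL).
\end{equation}
Let $\Lambda_n$ be the constant of Lemma \ref{lem:path} for $R=R_n$ and $\lambda=\sqrt n$. By $[F3]$, $\Lambda_n=\cO(1)$. That lemma and Markov's inequality give all the assertions.
\end{proof}

\subsection{Mixed normality and convergence of moments}

\begin{description}
\item[{[F1$'$]$_\kappa$}] Parts (ii)--(iv) of $[F1]_\kappa$ hold, and $\tilde X_t=X_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde a_s\,d\tilde w_s$. Here $\tilde w$ is a Wiener process for the filtration, possibly correlated with $w$, the processes $\tilde b$ and $\tilde a$ are progressively measurable, and $X_0$, $\tilde b_t$, $\tilde a_t$ and $X_t-\tilde X_t$ are $\cO(1)$.
\end{description}
This condition implies $[F1]_\kappa$ by the Burkholder--Davis--Gundy inequality.

We use Jacod's central limit theorem (\cite{J}; \cite[Theorem IX.7.28]{JS}) in the following form. Let $\xi_j=\xi_{n,j}$ be square integrable $\cF_\tj$-measurable vectors with $E_{j-1}\xi_j=0$, and let $(C_t)$ be a continuous adapted matrix process. Suppose that for each $t$, in probability,
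\begin{equation}\label{clt}
\sum_{\tj\le t}E_{j-1}[\xi_j^{\otimes2}]\to C_t,\qquad
\sum_{j\le n}E_{j-1}|\xi_j|^4\to0,\qquad
\sum_{\tj\le t}E_{j-1}[\xi_j(N_\tj-N_\tjm)]\to0,
\end{equation}
whenever $N$ is a component of $w$ or a bounded martingale orthogonal to $w$. Then $\sum_j\xi_j\to C_T^{1/2}\zeta$ stably with respect to $\cF_T$. Conditioning a test variable on $\cF_T$ shows that the convergence is also $\cF$-stable.

\begin{lemma}\label{lem:score}
Under $[F1']_3$ and $[F2']$, the score $\Delta_n=n^{-1/2}\partial_\theta\bbH_n(\theta^*)$ converges $\cF$-stably to $\Gamma^{1/2}\zeta$.
\end{lemma}

\begin{proof}
Put $g_t=\sigma_t^{-1}\partial_\theta S(X_t,\theta^*)(\sigma_t^{-1})^\star$. Differentiating \eqref{expansion} gives $\Delta_n=\sum_j\xi_j+\sum_j\xi'_j+o_P(1)$, where
\[
\xi_j=\frac1{2\sqrt n}\sum_kg_\tjm[W_j^{\otimes2}-I],\qquad
\xi'_j=\frac1{\sqrt n}\sum_kg_\tjm[W_j\otimes\sigma_\tjm^{-1}\rho_j].
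\]
We have $E_{j-1}\xi_j=0$ and $E_{j-1}(\xi_j[u])^2=\frac1{2n}\sum_k\Tr\{(g_\tjm[u])^2\}$. This trace is the integrand of $\Gamma_t[u^{\otimes2}]$, which is regular. So \eqref{riemann} gives the first condition in \eqref{clt}, with $C_t=\Gamma_t$. The second holds because $\xi_j=\cO(n^{-1/2})$. In the third, every term vanishes. For a component of $w$, this is because $\xi_j$ is even in the increment of $w$. For $N$ orthogonal to $w$, it is because $\xi_j$ is a stochastic integral against $w$, by It\^o's formula. Thus $\sum_j\xi_j\to\Gamma^{1/2}\zeta$ stably.

Since $\xi_j'=\cO(n^{-1})$, rule (R3) gives $\sum_j(\xi_j'-E_{j-1}\xi'_j)=\cO(n^{-1/2})$. By the It\^o isometry and $E_{j-1}W_j=0$,
\[
E_{j-1}[\rho_jW_j^\star]=h^{-1/2}\int_\tjm^\tj E_{j-1}\big[(b_t-b_\tjm)W_j^\star\big]\,dt
+h^{-1}\int_\tjm^\tj E_{j-1}[\sigma^j_t-\sigma_\tjm]\,dt .
\]
By It\^o's formula and $[F1']_3$, $\sigma^j_t-\sigma_\tjm$ is a martingale increment plus a term $\cO(h)$. So the last term above is $\cO(h)$, and H\"older's inequality yields
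\[
\sum_jE\big|E_{j-1}\xi_j'\big|\le C\int_0^T\|b_t-b_{h\lfloor t/h\rfloor}\|_2\,dt+Cn^{-1/2}.
\]
For almost every $t$, the c\`adl\`ag process $b$ is a.s.\ continuous at $t$. It is also bounded in $L^4$. Hence the integrand is bounded and tends to zero almost everywhere, and $\sum_j\xi_j'\to0$ in probability.
\end{proof}

We come to the main theorem of \cite{IY}, which is stated there under $[F1']_4$.

\begin{theorem}\label{thm:main}
Assume $[F1']_3$, $[F2']$ and $[F3]$. Then \eqref{main} holds for $\hat\theta_n=\hat\theta_n^M$ and for $\hat\theta_n=\hat\theta_n^B$, for every continuous $f$ of at most polynomial growth and every $\Phi\in\bigcup_{p>1}L^p(\cF)$.
\end{theorem}

\begin{proof}
For $\mathsf A\in\{M,B\}$ write $\hat u_n^{\mathsf A}=\sqrt n(\hat\theta_n^{\mathsf A}-\theta^*)$. Put
\[
Q_n(u)=\Delta_n[u]-\tfrac12\Gamma[u^{\otimes2}],\qquad u_n^\circ=\Gamma^{-1}\Delta_n .
\]
The point $u_n^\circ$ is both the maximizer of $Q_n$ and the mean of the density proportional to $e^{Q_n}$. We claim that $\hat u_n^{\mathsf A}-u_n^\circ\to0$ uniformly on $\{\Lambda_n\le L\}$, for each fixed $L$.

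By \eqref{L}, $\Delta_n=\partial_\theta R_n(\theta^*)$. On $\{\Lambda_n\le L\}$, \eqref{L} and Taylor's formula for $\bbL$ and $R_n$ therefore give
\begin{gather}
-L|u|-L|u|^2\le Q_n(u)\le L|u|-|u|^2/L\qquad(u\in\bbR^\sfp),\label{Q}\\
|\log\bbZ_n(u)-Q_n(u)|\le Ln^{-1/2}(|u|^2+|u|^3)\qquad(|u|\le r_0\sqrt n).\label{laq}
\end{gather}
The maximizers $\hat u_n^M$ and $u_n^\circ$ both lie in $\{|u|\le L^2\}$. Hence, for large $n$,
\[
|\hat u_n^M-u_n^\circ|^2/L\le Q_n(u_n^\circ)-Q_n(\hat u_n^M)\le2\sup_{|u|\le L^2}|\log\bbZ_n(u)-Q_n(u)|\le C_Ln^{-1/2}.
\]
For the QBE, consider
\[
\int_{\bbR^\sfp}(1+|u|)\,\big|\bbZ_n(u)\varpi(\theta^*+n^{-1/2}u)-e^{Q_n(u)}\varpi(\theta^*)\big|\,du .
\]
By \eqref{envelope} and \eqref{Q}, the integrand is at most $C(1+|u|)e^{L|u|-|u|^2/L}$. By \eqref{laq} and the continuity of $\varpi$, it tends to zero uniformly for bounded $u$ and uniformly on the event. So the integral tends to zero uniformly on the event. By \eqref{Q}, $\int e^{Q_n}du$ is bounded below and $\int|u|e^{Q_n}du$ is bounded above by positive constants depending only on $L$ and $\sfp$. The difference of the two means therefore tends to zero, which proves the claim.

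As $(\Lambda_n)$ is tight, $\hat u_n^{\mathsf A}-\Gamma^{-1}\Delta_n\to0$ in probability. By Lemma \ref{lem:score}, $\hat u_n^{\mathsf A}\to\Gamma^{-1/2}\zeta$ $\cF$-stably, and so $f(\hat u_n^{\mathsf A})\Phi\to f(\Gamma^{-1/2}\zeta)\Phi$ in law. By Theorem \ref{thm:moving} and H\"older's inequality, these variables are bounded in $L^p$ for some $p>1$. Their expectations therefore converge.
\end{proof}

\section{One-step estimators}\label{sec:onestep}

Let $\kappa>1+(2\gamma_0)^{-1}$ be an integer, so that $\kappa\ge3$, and let $\beta\in\big(\frac1{2(\kappa-1)},\gamma_0\big)$. Take $\theta_0=\hat\theta_n^{M,\alpha}$ or $\theta_0=\hat\theta_n^{B,\alpha,\beta}$ as the initial estimator. When $\theta_0\in\Theta$ and $\partial_\theta^2\bbH_n(\theta_0)$ is invertible, define the polynomial map
\[
F(x)=-\big(\partial_\theta^2\bbH_n(\theta_0)\big)^{-1}\Big\{\partial_\theta\bbH_n(\theta_0)+\sum_{i=2}^{\kappa-2}\frac1{i!}\,\partial_\theta^{i+1}\bbH_n(\theta_0)[x^{\otimes i}]\Big\}.
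\]
In \cite[Section 4]{IY}, corrections $a_1,\dots,a_{\kappa-2}$ (called $A_i$ there) are generated by repeatedly substituting $F$ and splitting off the constant term:
\[
P_0(x)=x,\qquad P_{i-1}(F(x))=a_i+P_i(x),\qquad P_i(0)=0 .
\]
The one-step estimator $\check\theta_n$ is $\theta_0+a_1+\dots+a_{\kappa-2}$ if this point is defined and lies in $\Theta$. Otherwise it is a prescribed point of $\Theta$.

By induction, the $m$-th iterate of $F$ is $F^{m}=a_1+\dots+a_m+P_m$. So the total correction is just the Picard iterate $F^{\kappa-2}(0)$, and Theorem 4.1 of \cite{IY} reduces to a contraction estimate.

\begin{theorem}\label{thm:onestep}
Assume $[F1']_\kappa$, $[F2]$, $[F2']$ and $[F3]$. For either initial estimator, the conclusion of Theorem \ref{thm:main} holds for $\check\theta_n$.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:fixed} and \ref{thm:moving}, $d:=\hat\theta_n^M-\theta_0=\cO(n^{-\beta})$, and w.o.p.\ both estimators are within $r_0/2$ of $\theta^*$. In that case $\partial_\theta\bbH_n(\hat\theta_n^M)=0$ and
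\[
|n^{-1}\partial_\theta^2\bbH_n(\theta_0)+\Gamma|\le|\bbL|_{C^3}|\theta_0-\theta^*|+n^{-1/2}|R_n|_{C^2}=\cO(n^{-\beta}).
\]
By \eqref{L} and $[F3]$, it follows that $-n^{-1}\partial_\theta^2\bbH_n(\theta_0)\ge\chi_0I$ w.o.p.

Let $\Xi=1+C\chi_0^{-1}n^{-1}|\bbH_n|_{C^\kappa}$, with a large constant $C$ depending only on $\kappa$. Lemmas \ref{lem:basic} and \ref{lem:expansion} give $\Xi=\cO(1)$, so also $2\Xi|d|\le1$ w.o.p. On the intersection of these events,
\[
|F(d)-d|\le\Xi|d|^{\kappa-1},\qquad|F(x)-F(d)|\le\Xi|d|\,|x-d|\quad\text{for }|x-d|\le|d| .
\]
The first inequality is Taylor's formula for $\partial_\theta\bbH_n(\theta_0+d)=0$. The second holds because $F$ has no linear term. Induction on $m$ now gives
\[
|F^m(0)-d|\le(2\Xi|d|)^m|d|\qquad(0\le m\le\kappa-2).
\]
Thus w.o.p.\ the point $\theta_0+F^{\kappa-2}(0)$ lies in $\Theta$ and within $(2\Xi)^{\kappa-2}|d|^{\kappa-1}$ of $\hat\theta_n^M$. Since $\Theta$ is bounded, (R2) yields $\check\theta_n-\hat\theta_n^M=\cO(n^{-\beta(\kappa-1)})$. As $\beta(\kappa-1)>1/2$, the stable limit and the moment bounds of $\hat u_n^M$ pass to $\sqrt n(\check\theta_n-\theta^*)$, and \eqref{main} follows as before.
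\end{proof}

\section{Localization}\label{sec:loc}

Because Lemma \ref{lem:path} is pathwise, the results of \cite[Section 5]{IY} require no modification of the random fields.

\begin{theorem}
Replace $[F3]$ by the condition that $\chi_0>0$ a.s.
\begin{enumerate}
\item[(a)] Under the other assumptions of Theorem \ref{thm:fixed}, the sequences $n^\beta(\hat\theta_n^{M,\alpha}-\theta^*)$ and $n^\beta(\hat\theta_n^{B,\alpha,\beta}-\theta^*)$ are tight.
\item[(b)] Under the other assumptions of Theorem \ref{thm:main}, $\sqrt n(\hat\theta_n^{\mathsf A}-\theta^*)\to\Gamma^{-1/2}\zeta$ $\cF$-stably for $\mathsf A\in\{M,B\}$.
\item[(c)] Under the other assumptions of Theorem \ref{thm:onestep}, $\sqrt n(\check\theta_n-\theta^*)\to\Gamma^{-1/2}\zeta$ $\cF$-stably.
\end{enumerate}
\end{theorem}

\begin{proof}
Estimates \eqref{keyfixed} and \eqref{key} do not use $[F3]$, so in both cases the constants $\Lambda$ of Lemma \ref{lem:path} form a tight sequence. This gives (a). It also gives (b), since only tightness of $\Lambda_n$ was used for the stable convergence in Theorem \ref{thm:main}. In the proof of Theorem \ref{thm:onestep}, $n^\beta d$ and $\Xi$ are now tight, and each event said to hold w.o.p.\ has probability tending to one. Hence $\check\theta_n-\hat\theta_n^M=o_P(n^{-1/2})$, which proves (c).
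\end{proof}

\end{document}
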